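\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rs}{\rho^{\star}}
\newcommand{\rc}{\rho^{\mathrm c}}

\title{The Cost of Post-Hoc Inspection:\\
Matching Bounds Across Gaussian Query Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate for a Gaussian mean must be widened if the query and the inspection time can be chosen after
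looking at the data. For $M$ independent coordinates and horizon $T$, Shihab and Habib showed that
rectangles centered at the sample mean need normalized squared half-width of order $\log M+\log\log T$, up
to factors depending on the level $\alpha$. We determine the optimal half-width up to a vanishing additive
error, for every covariance and every family of linear queries, and among all procedures. Let $Q(\delta)$ be
the fixed-time simultaneous critical value at level $\delta$, and put $L=\log(e\log(eT)/\alpha)$ and
$N=\sum_{t\le T}\min\{1,L/t\}$. The optimal normalized half-width is $Q(\alpha/N)+O(L^{-1/2})$, with an
absolute constant for $\alpha\le1/4$. Continuous inspection thus costs a Bonferroni correction for $N$
looks, whatever the dimension, dependence, or geometry. The order of the remainder cannot be improved. For
independent coordinates we obtain the optimal squared half-width to within an additive constant. For
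correlated coordinates we find all the ways in which the selection and stopping costs can combine to first
order: they range from adding in squares to adding in widths. The same tools give a dimension-free series
test for an unknown horizon, and show that the covariance need not be known after a burn-in whose length
does not depend on $M$.
\end{abstract}

\section{Introduction}
An analyst who monitors many metrics on a data stream chooses both what to report and when to report it.
The price of the first choice is the simultaneous critical value of classical multiple comparisons. The price
of the second, for a single metric, is an iterated logarithm. This paper asks for the price of making both
choices.

\citet{shihab2026} answer the question up to constant factors in one model. They observe $M$ independent
Gaussian coordinates and require intervals centered at the sample means to cover at all times $t\le T$. Their
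composition theorem states that the least possible value of $t$ times the squared half-width is
$\Theta_\alpha(\log(eM)+\log\log(e^eT))$. This leaves three questions. The constants and their dependence on
$\alpha$ are not matched. The lower bound does not apply to procedures with other centers or shapes. And the
lower bound uses independence, whereas monitored metrics usually overlap.

Our main theorem settles the three questions together. For any covariance and any query family, let
$Q(\delta)$ be the critical value for one inspection at level $\delta$. The best normalized half-width
attainable by any procedure is
\begin{equation}\label{eq:intro}
\rs=Q(\alpha/N)+O(L^{-1/2}),\qquad
L=\log\frac{e\log(eT)}{\alpha},\qquad
N=\sum_{t=1}^T\min\Bigl\{1,\frac Lt\Bigr\}.
\end{equation}
The queries enter only through $Q$, and the horizon only through $L$ and the effective number of looks $N$.
The statement is nonasymptotic, and its constant is absolute for $\alpha\le1/4$. In particular the remainder
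does not grow with $Q$, which may be as large as $\sqrt M$.

Two principles lead to \eqref{eq:intro}. The first is \emph{reflection}: in every norm, no procedure can
have less than half the error probability of balls of the same width around the sample mean. The second is
\emph{dimension-free crossing}: an exceedance of probability $\delta$ persists for about $1/\log(1/\delta)$
units of logarithmic time. A spectral estimate shows that it persists at least this long if the threshold
is given a small margin, and hypercontractivity shows that it persists no longer. Neither argument compares
the norms of partial sums by the triangle inequality, which would lose an amount proportional to $Q$.

In the model of \citet{shihab2026}, with $\Lambda=L+\log M$, the theorem gives
\[
(\rs)^2=2\log\frac M\alpha+2\log\log\Bigl(1+\frac T\Lambda\Bigr)+\log\Lambda+O(1).
\]
So the two costs do add in squared half-width, each with leading coefficient $2$. Independence turns out to
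be the most favorable case. For correlated coordinates the squared half-width can be twice the sum of the
two squared costs, and every intermediate behavior occurs.

Two further regimes remove side information. Without a known horizon, the convergence of one series governs
which width profiles are attainable. Without a known covariance, a simple data-driven radius matches the
oracle to $O_{\Pp}(L^{-1/2})$. All proofs are in the appendices.

\section{Setup and Related Work}\label{sec:def}
Let $X_1,X_2,\ldots$ be independent $N(\mu,\Sigma)$ vectors with unknown $\mu\in\R^M$. The covariance may be
singular, and it is known except in Section~\ref{sec:unknown}. A query family is a compact set
$\mathcal A\subset\R^M$, and it defines the seminorm
\begin{equation}\label{eq:normalization}
\|x\|=\max_{a\in\mathcal A}|a^\top x|,
\qquad\text{scaled so that}\qquad
\max_{a\in\mathcal A}a^\top\Sigma a=1.
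\end{equation}
Coordinate queries give the maximum norm, and every norm arises in this way up to scaling. Let
$Z\sim N(0,\Sigma)$ and $Z_t=\sqrt t(\bar X_t-\mu)$. By polar coordinates, the distribution function of
$\|Z\|$ is continuous and strictly increasing on $[0,\infty)$. Hence
\[
\Pp(\|Z\|>Q(\delta))=\delta
\]
defines $Q(\delta)$ for $0<\delta<1$. In the scalar case $Q(\delta)=q_\delta=\Phi^{-1}(1-\delta/2)$.

A \emph{certifier} $A$ outputs sets $C_t\subset\R^M$, each a function of $X_{1:t}$ and an independent random
seed. Its half-width at time $t$ and its error are
\[
w(C_t)=\tfrac12\sup_{x,x'\in C_t}\|x-x'\|,
\qquad
\err(A)=\sup_{\mu}\Pp_\mu(\mu\notin C_t\text{ for some }t).
\]
We set $w(\emptyset)=0$, and take $C_t=\R^M$ at times when no certificate is required. We assume that
$w(C_t)$ is measurable and that $\one\{x\in C_t\}$ is jointly measurable in $x$, the data, and the seed.

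\begin{definition}[Optimal inspection radius]\label{def:radius}
For a horizon $T$, let $\rs(\alpha)$ be the infimum of all $\rho$ for which some certifier has
$\err(A)\le\alpha$ and always satisfies $\sqrt t\,w(C_t)\le\rho$ for $t\le T$. Let $\rc(\alpha)$ be the
same infimum restricted to the centered balls $C_t=\{x:\|x-\bar X_t\|\le\rho/\sqrt t\}$. Equivalently,
$\rc(\alpha)$ is the upper $\alpha$-quantile of $\max_{t\le T}\|Z_t\|$.
\end{definition}

\subsection{The comparison contract}
The validity requirement is the familywise one of \citet{shihab2026}. The number $w(C_t)$ is the largest
half-length of the intervals that $C_t$ implies for the queries $a^\top\mu$. For $\Sigma=I_M$ and coordinate
queries, their robustness cost is
\[
\mathcal C^{\rm cert}_{M,T}=\rc(\alpha)^2/q_\alpha^2,
\]
because enlarging a centered rectangle to its deterministic envelope preserves coverage. We bound both $\rc$
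and $\rs$. The latter allows shrinkage, running intersections, randomization, and nonconvex sets. Lower
bounds for such procedures must use coverage at more than one mean, since the set $\{0\}$ covers $\mu=0$ with
zero width.

\subsection{Related Work}
The closest work is the composition theorem of \citet{shihab2026}, from which we take the problem and the
normalization by $\sqrt t$. Among upper bounds, \citet{howard2021} develop scalar confidence sequences by
stitching and mixtures, and \citet{manole2023} and \citet{chugg2025} treat vectors. For the Euclidean norm
under \eqref{eq:normalization}, Theorem~2.3 of \citet{chugg2025} gives the normalized radius
$1.21\sqrt{\operatorname{tr}\Sigma}+1.682\sqrt{\log(1.65/\alpha)+2\log(\log_2t+1)}$. That bound covers
sub-Gaussian martingales. Ours are for Gaussian data, where they lose no constant factor.
\citet{mathis2026} calibrate centered scalar intervals on a bounded horizon using exact Brownian crossing
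probabilities.

Iterated-logarithm lower bounds for arbitrary procedures go back to \citet{farrell1964}.
\citet{duchi2024} give an information-theoretic argument for general models. For a scalar Gaussian mean it
shows that the normalized half-width is at least $\frac12\sqrt{(1-\alpha)\log\log t}$ infinitely often.

For a scalar mean and fixed $\alpha$, the expansion of $\rc$ as $T\to\infty$ is the theorem of
\citet{darling1956}, which is more precise than \eqref{eq:intro} in that case. Discrete-time corrections are
treated by \citet{siegmund1985}, fixed Euclidean dimension by \citet{dierickx2016}, and almost sure limits
for a fixed Banach-valued Gaussian law by \citet{kuelbs2018}. What we add is one estimate that holds
uniformly over dimensions, norms, horizons, and levels, with a lower bound valid for all certifiers.

Our tools have classical origins. Theorem~\ref{thm:reflection} applies the reflection behind L\'evy's
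maximal inequality \citep{ledoux1991} to the posterior error in reversed time. It plays the role that the
inequality of \citet{anderson1955} plays at a fixed time. The passage to an Ornstein--Uhlenbeck process is
that of \citet{darling1956}. Bounding hitting probabilities by the energy of a test function is the capacity
method of Dirichlet form theory \citep{fukushima2011}; see \citet{csaki1999} for capacities of
boundary-crossing events. Our lower crossing bound uses the hypercontractive inequality of
\citet{nelson1973}, and is suggested by the theorem of \citet{borell1985} that half-spaces are the slowest
sets to exit. Corollary~\ref{cor:range} uses a monotonicity property of Gaussian maxima due to
\citet{ylvisaker1965}; see also \citet{cck2015}. Calibrating simultaneous regions from symmetrized data,
as in Section~\ref{sec:unknown}, is done at a fixed time by \citet{arlot2010}.

\subsection{Two General Principles}\label{sec:principles}
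The first principle reduces an arbitrary certifier to the sample mean. It allows any width profile, and
widths that meet the profile only with some probability.

\begin{theorem}[Reflection at the last exit]\label{thm:reflection}
Let $r_1,r_2,\ldots\in[0,\infty]$ and $\gamma\in(0,1]$. Suppose a certifier $A$ satisfies
$\Pp_\mu(\sqrt t\,w(C_t)\le r_t)\ge\gamma$ for each $\mu$ and each $t$. Then
\[
\err(A)\ge\frac\gamma2\,\Pp(\|Z_t\|>r_t\text{ for some }t).
\]
\end{theorem}

Proof in Appendix~\ref{app:principles}.

The second principle estimates the probability on the right using only the fixed-time law of $\|Z\|$.

\begin{theorem}[Dimension-free crossing]\label{thm:crossing}
Let $1\le t_0\le t_1$ be integers.

\emph{(i)} For $\delta\in(0,1)$ and $\eta>0$,
\[
\Pp\Bigl(\max_{t_0\le t\le t_1}\|Z_t\|>Q(\delta)+\eta\Bigr)
\le\delta\left(1+\min\left\{\frac{\log(t_1/t_0)}{2\eta^2},\
\sum_{t=t_0+1}^{t_1}\min\Bigl\{1,\frac1{\eta^2t}\Bigr\}\right\}\right).
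\]

\emph{(ii)} Let $1/2\ge\delta_{t_0}\ge\cdots\ge\delta_{t_1}>0$ and
$B=\sum_{t=t_0}^{t_1}\delta_t\min\{1,t^{-1}\log(1/\delta_t)\}$. Then
\[
\Pp\bigl(\|Z_t\|>Q(\delta_t)\text{ for some }t_0\le t\le t_1\bigr)\ge\frac B{B+28}.
\]
\end{theorem}

Proof in Appendix~\ref{app:principles}.

Both principles lose constant factors in probability. The next consequence of Gaussian isoperimetry turns
such a factor into a small additive change of radius.

\begin{lemma}[Quantile stability]\label{lem:quantile}
Put $z(\delta)=\Phi^{-1}(1-\delta)$. For $0<\delta'\le\delta<1$ we have
$0\le Q(\delta')-Q(\delta)\le z(\delta')-z(\delta)$. If also $\delta\le1/2$, then
\[
Q(\delta')-Q(\delta)\le
\min\left\{\frac{3\log(\delta/\delta')}{\sqrt{\log(1/\delta')}},\ \sqrt{2\log(\delta/\delta')}\right\}.
\]
\end{lemma}

Proof in Appendix~\ref{app:principles}.

\section{Three Regimes and Matching Bounds}\label{sec:bounds}
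The three regimes, summarized in Table~\ref{tab:summary}, differ in what the certifier is told. Throughout,
$L$ and $N$ are as in \eqref{eq:intro}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Regime & Inspection times & Result & Statement\\
\midrule
Known horizon and covariance & $1\le t\le T$ & $\rs=Q(\alpha/N)+O(L^{-1/2})$ & Theorem~\ref{thm:main}\\
Unknown horizon & $t\ge1$ & Two-sided series test & Theorem~\ref{thm:series}\\
Unknown covariance & $2\lceil N/\alpha\rceil\le t\le T$ & Oracle radius $+\,O_{\Pp}(L^{-1/2})$ & Theorem~\ref{thm:unknown}\\
\bottomrule
\end{tabular}
\caption{Each result holds for every dimension, covariance, and query family. Each lower bound holds for all
certifiers.}
\label{tab:summary}
\end{table}

\subsection{Post-hoc query and time: a dimension-free composition law}

\begin{theorem}[Selection--stopping composition for all query families]\label{thm:main}
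Let $\alpha\in(0,1/2)$ and $T\ge1$. For every $M$, $\Sigma$, and $\mathcal A$ satisfying
\eqref{eq:normalization},
\[
Q(\alpha/N)-\frac{c_\alpha}{\sqrt L}
\ \le\ \rc(2\alpha)\ \le\ \rs(\alpha)\ \le\ \rc(\alpha)\ \le\
Q(\alpha/N)+\frac1{\sqrt L},
\]
where $c_\alpha=66+14\log\frac1{1-2\alpha}$. In particular $c_\alpha\le76$ for $\alpha\le1/4$.
\end{theorem}

The upper bound is Theorem~\ref{thm:crossing}(i) with $\eta=L^{-1/2}$, and the inequality
$\rc(2\alpha)\le\rs(\alpha)$ is Theorem~\ref{thm:reflection}. For the first inequality,
Theorem~\ref{thm:crossing}(ii) shows that $Q(\kappa\alpha/N)$ is crossed with probability above $2\alpha$
when $\kappa$ is a large constant, and Lemma~\ref{lem:quantile} removes $\kappa$.
Appendix~\ref{app:main} proves the theorem and the four statements below.

The formula for $N$ has a simple reading. Each of the first $L$ observations counts as a full look. After
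that, one more look is charged whenever the sample size grows by a factor of about $1+1/L$. In total,
$N\asymp L\log(1+T/L)$. For example, when $\Sigma=I_M$ and all unit vectors are queries, the optimal radius
is the square root of the upper $\alpha/N$-quantile of $\chi^2_M$, up to $O(L^{-1/2})$ uniformly in $M$.

\begin{corollary}[Independent coordinates]\label{cor:independent}
Take $\Sigma=I_M$ and coordinate queries, and put $\Lambda=L+\log M$. For all $M,T\ge1$,
\[
\rs(\alpha)^2=2\log\frac M\alpha+2\log\log\Bigl(1+\frac T\Lambda\Bigr)+\log\Lambda+O(1).
\]
The same formula holds for $\rc(\alpha)^2=q_\alpha^2\,\mathcal C^{\rm cert}_{M,T}$. For any $\alpha_0<1/2$,
the remainder is bounded uniformly over $M$, $T$, and $\alpha\le\alpha_0$.
\end{corollary}

The formula contains a transition that an order bound does not show. For $T\le\Lambda$ it equals
$q_{\alpha/(MT)}^2+O(1)$, so Bonferroni over all coordinate--time pairs is optimal to within an additive
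constant. For $T\ge\Lambda^2$ it equals $2\log(M/\alpha)+2\log\log T+\log\Lambda+O(1)$. It also shows that no
other count of effective looks would make Theorem~\ref{thm:main} more accurate in order.

\begin{proposition}[The remainder is of optimal order]\label{prop:sharp}
Fix $\alpha\in(0,1/2)$. For any levels $\delta_T\in(0,1)$ that do not depend on $M$, the independent
coordinate model satisfies
\[
\liminf_{T\to\infty}\ \sqrt L\,\sup_{M\ge1}\bigl|\rs(\alpha)-Q(\delta_T)\bigr|>0.
\]
\end{proposition}

We can now say how far additivity extends beyond independence. Let $m=Q(\alpha)$ be the radius needed for
selection alone. Let $s=\sqrt{2\log N}$, which for fixed $\alpha$ is asymptotic to $\sqrt{2\log\log T}$, the
radius needed for stopping alone.

\begin{corollary}[All first-order composition laws]\label{cor:range}
For coordinate queries and every correlation matrix $\Sigma$,
\[
\sqrt{m^2+s^2}-1-\frac{c_\alpha}{\sqrt L}\ \le\ \rs(\alpha)\ \le\ m+s+\frac1{\sqrt L}.
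\]
Conversely, fix $\alpha\in(0,1/2)$, $u>0$, and $v\in[\sqrt{1+u^2},\,1+u]$. There are correlation matrices
$\Sigma_T$, of dimension depending on $T$, for which $m/s\to u$ and $\rs(\alpha)/s\to v$ as $T\to\infty$.
\end{corollary}

The choice $u=1$, $v=2$ gives $(\rs)^2\sim2(m^2+s^2)$. It is realized by very many coordinates that share one
dominant factor.

The lower bound also survives data-dependent widths. \citet{shihab2026} bound quantiles of the maximum width
along a path. The next statement concerns the width at a single deterministic time.

\begin{corollary}[Typical widths]\label{cor:typical}
Let $\gamma\in(0,1]$ and $\alpha\le\gamma/4$. Suppose $\err(A)\le\alpha$ and
$\Pp_\mu(\sqrt t\,w(C_t)\le\rho)\ge\gamma$ for each $\mu$ and each $t\le T$. Then
\[
\rho\ge Q(\alpha/N)-\frac{76\gamma^{-1/2}+12\log(1/\gamma)}{\sqrt L}.
\]
\end{corollary}

\subsection{Unknown horizon: a dimension-free series test}
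Without a horizon the normalized radius must grow with $t$. We describe its growth by the fixed-time level
$\delta_t$ to which it corresponds.

\begin{theorem}[Series test for all certifiers]\label{thm:series}
Let $1/2\ge\delta_1\ge\delta_2\ge\cdots>0$, and put
\[
\ell_t=\log(1/\delta_t),\qquad B=\sum_{t\ge1}\delta_t\min\{1,\ell_t/t\}.
\]
The balls centered at $\bar X_t$ with radii $(Q(\delta_t)+\ell_t^{-1/2})/\sqrt t$ have error at most $10B$.
Every certifier with $\sqrt t\,w(C_t)\le Q(\delta_t)$ for all $t$ has error at least $B/(2B+56)$, read as
$1/2$ when $B=\infty$.
\end{theorem}

Proof in Appendix~\ref{app:other}.

For instance, if $\delta_t\asymp1/(\log t\,(\log\log t)^c)$ for large $t$, then $B$ is finite exactly when
$c>2$. In one dimension this is the threshold of the classical Kolmogorov--Erd\H os test
\citep{erdos1942}. On the scale of levels, and up to the margin $\ell_t^{-1/2}$, the same threshold
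therefore governs every Gaussian query family.

\subsection{Unknown covariance: a vanishing cost}\label{sec:unknown}
Theorem~\ref{thm:main} uses $\Sigma$ only through one quantile, which can be learned without estimating a
matrix. Suppose the certifier knows the queries and the scaling \eqref{eq:normalization}, and nothing else
about $\Sigma$. An unknown correlation matrix with coordinate queries is the main example. Put
\[
n=\lceil N/\alpha\rceil,\qquad
\widehat\rho=\max_{i\le n}\frac{\|X_{2i}-X_{2i-1}\|}{\sqrt2}+\frac1{\sqrt L}.
\]
Certificates begin at time $2n$. To keep the contracts equal, let $\rs_{2n}(\alpha)$ be the optimal radius
for an oracle that knows $\Sigma$ and must likewise certify only at times $2n\le t\le T$.

\begin{theorem}[Adaptation to the covariance]\label{thm:unknown}
Let $\alpha\in(0,1/2)$ and $T\ge4n^2$. For every $\Sigma$ satisfying \eqref{eq:normalization}, the balls
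centered at $\bar X_t$ with radii $\widehat\rho/\sqrt t$, $2n\le t\le T$, have error at most $\alpha$. For
every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\widehat\rho\le\rs_{2n}(\alpha)+\frac{c_\alpha+1+6\log(2/\varepsilon)}{\sqrt L}.
\]
\end{theorem}

Proof in Appendix~\ref{app:other}.

For fixed $\alpha$ the burn-in is $O(\log T\log\log T)$, however large $M$ is. The burn-in observations are
still used in the sample mean.

\section{Numerical Comparison}
We report no new simulations, but the upper bound can be evaluated from normal tables. By
Theorem~\ref{thm:crossing}(i) and a union bound over coordinates, for every $\eta>0$,
\[
\rc(\alpha)\le q_{\delta/M}+\eta,\qquad \delta=\frac{\alpha}{1+(\log T)/(2\eta^2)}.
\]
Table~\ref{tab:numbers} compares this bound with the explicit upper bound in the composition theorem of
\citet{shihab2026}, and with their Monte Carlo estimates of $(\rc)^2$.

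\begin{table}[ht]
\centering
\small
\begin{tabular}{lrr}
\toprule
Normalized squared radius & $M=1$ & $M=256$\\
\midrule
Explicit upper bound of \citet{shihab2026} & $68.6$ & $113.0$\\
Bound above, with $\eta=0.6$ and $\eta=0.45$ & $12.9$ & $24.7$\\
Monte Carlo estimate reported by \citet{shihab2026} & $10.65$ & $22.60$\\
\bottomrule
\end{tabular}
\caption{Independent coordinates, $\alpha=0.05$, $T=10^5$.}
\label{tab:numbers}
\end{table}

\section{Discussion and Conclusion}
Selection and stopping separate on the scale of error levels. Stopping divides the level by $N$, and
selection converts the level into a radius through $Q$. No choice of center or shape improves on this recipe
by more than $O(L^{-1/2})$. Additivity in squared half-width is the form the recipe takes when
$Q(\delta)^2$ is close to $2\log(M/\delta)$.

Some questions remain. We have not optimized $c_\alpha$, and the explicit lower bound is loose at practical
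horizons. There the comparison $\rc(2\alpha)\le\rs(\alpha)\le\rc(\alpha)$ is more informative. We have found
the worst-case order of the remainder but not its coefficient, which depends on the query family. Finally,
both principles use Gaussianity, and we make no claim for other distributions.

\appendix

\section{Proofs of the General Principles}\label{app:principles}
Let $\nu$ be the standard Gaussian measure on $\R^M$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$
refer to $L^2(\nu)$ and $L^p(\nu)$. By \eqref{eq:normalization}, $F(x)=\|\Sigma^{1/2}x\|$ is $1$-Lipschitz.
For a standard Brownian motion $W$ in $\R^M$, the process $U_u=e^{-u/2}W(e^u)$ is a stationary
Ornstein--Uhlenbeck process, and $(\|Z_t\|)_{t\ge1}$ has the law of $(F(U_{\log t}))_{t\ge1}$. Write $P_u$ for
its semigroup. We use three standard facts, all of which can be found in \citet{bakry2014}.

\begin{itemize}
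\item[(F1)] If $f=\sum_{k\ge0}f^{(k)}$ is the orthogonal decomposition by Hermite degree, then
$P_uf=\sum_ke^{-ku/2}f^{(k)}$. For Lipschitz $f$, $\int|\nabla f|^2d\nu=\sum_kk\|f^{(k)}\|_2^2$.
\item[(F2)] Hypercontractivity \citep{nelson1973}: $\|P_{u/2}f\|_2\le\|f\|_{1+e^{-u/2}}$ for $u\ge0$.
\item[(F3)] Gaussian isoperimetry: if $F$ is $1$-Lipschitz and $\nu(F\le r)=\Phi(z)$, then
$\nu(F\le r+x)\ge\Phi(z+x)$ for $x\ge0$.
\end{itemize}
We also write $\bar\Phi=1-\Phi$ and $h=\phi/\bar\Phi$. The normal hazard rate $h$ is increasing, and
$z\le h(z)\le z+1$ for $z\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:reflection}]
Fix a finite $T$ and $\lambda>0$. Draw $\mu\sim N(0,\Sigma/\lambda)$, then the data given $\mu$, and write
$\Pp^\lambda$ for the joint law. Let $\mathcal F_t$ be generated by $X_{1:t}$ and the seed. Put
\[
\widehat\mu_t=\frac{X_1+\cdots+X_t}{t+\lambda},\qquad E_t=\widehat\mu_t-\mu.
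\]
For $i\le t$,
\[
\Cov(E_t,X_i)=\frac{t\Sigma/\lambda+\Sigma}{t+\lambda}-\frac\Sigma\lambda=0,
\qquad
\Cov(E_t,E_i)=-\Cov(E_t,\mu)=\frac\Sigma{t+\lambda}.
\]
All these variables are jointly Gaussian and centered. Therefore $(E_t,\ldots,E_T)$ is independent of
$\mathcal F_t$, and its law is unchanged by a global change of sign.

Define
\[
H_t=\bigl\{\sqrt t\,\|E_t\|>r_t,\ \sqrt v\,\|E_v\|\le r_v\text{ for }t<v\le T\bigr\},
\qquad
G_t=\{\sqrt t\,w(C_t)\le r_t\}.
\]
The events $H_t$ are disjoint. The event $G_t$ belongs to $\mathcal F_t$, so it is independent of $H_t$, and
$\Pp^\lambda(G_t)\ge\gamma$.

On $H_t\cap G_t$ the points $\widehat\mu_t-E_t=\mu$ and $\widehat\mu_t+E_t$ are more than $2w(C_t)$ apart.
At least one of them thus lies outside $C_t$. Changing the sign of $(E_t,\ldots,E_T)$ while keeping $X_{1:t}$
and the seed preserves the joint law. It also preserves $H_t$, $G_t$, and $C_t$, and it exchanges the two
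points. Hence
\[
\Pp^\lambda(H_t\cap G_t\cap\{\mu\notin C_t\})
\ge\tfrac12\Pp^\lambda(H_t\cap G_t)\ge\tfrac\gamma2\Pp^\lambda(H_t).
\]
Summing over $t$ gives
\[
\err(A)\ge\Pp^\lambda(\mu\notin C_t\text{ for some }t\le T)
\ge\tfrac\gamma2\,\Pp^\lambda(\sqrt t\,\|E_t\|>r_t\text{ for some }t\le T).
\]
As $\lambda\downarrow0$, the covariance formula shows that $(\sqrt tE_t)_{t\le T}$ converges in law to
$(Z_t)_{t\le T}$. The last event is defined by an open set, so the portmanteau theorem gives
$\err(A)\ge\frac\gamma2\Pp(\|Z_t\|>r_t\text{ for some }t\le T)$. Now let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}(i)]
Put $S=\log(t_1/t_0)$ and
\[
D=\{F\le Q(\delta)+\eta\},\qquad
g=\min\{1,(Q(\delta)+\eta-F)_+/\eta\}.
\]
Then $0\le g\le1$, $g$ vanishes outside $D$, and $g=1$ on $\{F\le Q(\delta)\}$. Also
$|\nabla g|\le\eta^{-1}\one\{F>Q(\delta)\}$ almost everywhere. Thus
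\[
\|g\|_2^2\ge1-\delta,\qquad\int|\nabla g|^2d\nu\le\delta/\eta^2.
\]

For an integer $k\ge1$, let $K=\Pi P_{S/k}\Pi$, where $\Pi$ is multiplication by $\one_D$. The operator $K$
preserves nonnegativity, and by (F1) it is self-adjoint with spectrum in $[0,1]$. The Markov property and the
inequality $x^k\ge1-k(1-x)$ on $[0,1]$ give
\[
\Pp(U_{jS/k}\in D\text{ for }0\le j\le k)
=\langle1,K^k1\rangle\ge\langle g,K^kg\rangle
\ge\|g\|_2^2-k\langle g,(I-K)g\rangle.
\]
Since $\Pi g=g$, (F1) and $1-e^{-x}\le x$ give
\[
\langle g,(I-K)g\rangle=\langle g,(I-P_{S/k})g\rangle\le\frac S{2k}\int|\nabla g|^2d\nu.
\]
Let $k\to\infty$ through powers of two. As $D$ is closed and $U$ is continuous,
\[
\Pp(U_u\notin D\text{ for some }u\in[0,S])\le\delta\Bigl(1+\frac S{2\eta^2}\Bigr).
\]
By stationarity, this proves the bound with the first term of the minimum.

For the second term, let $b$ be the integer in $[t_0,t_1]$ nearest to $\lfloor\eta^{-2}\rfloor$. Use a union
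bound for $t_0\le t<b$ and the bound just proved on $[b,t_1]$. Since $\frac12\log\frac t{t-1}\le\frac1t$ for
$t\ge2$, the crossing probability is at most
\[
\delta\Bigl(b-t_0+1+\sum_{t=b+1}^{t_1}\frac1{\eta^2t}\Bigr).
\]
Finally, $\eta^2t\le1$ for $t_0<t\le b$, and $\eta^2t>1$ for $b<t\le t_1$. The last display is therefore the
stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}(ii)]
We apply the second moment method to a weighted count of exceedances. Put
\[
\ell_t=\log(1/\delta_t),\qquad
\omega_t=\min\{1,\ell_t/t\},\qquad
A_t=\{F>Q(\delta_t)\},\qquad
f_t=\one_{A_t}-\delta_t,
\]
and let $V=\sum_{t=t_0}^{t_1}\omega_t\one_{A_t}(U_{\log t})$. Then $\E V=B$.

For $0\le u\le1$, (F2) and $\tanh(u/4)\ge u/5$ give
\[
\langle f_t,P_uf_t\rangle\le\|P_{u/2}\one_{A_t}\|_2^2
\le\delta_t^{2/(1+e^{-u/2})}=\delta_t^{1+\tanh(u/4)}\le\delta_te^{-\ell_tu/5}.
\]
As $f_t$ has mean zero, (F1) gives
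$\langle f_t,P_uf_t\rangle\le e^{-(u-1)/2}\langle f_t,P_1f_t\rangle$ for $u\ge1$. So for all $u\ge0$,
\[
\langle f_t,P_uf_t\rangle\le\delta_t\psi_{\ell_t}(u),
\qquad
\psi_\ell(u)=\exp\Bigl(-\frac{\ell\min\{u,1\}}5-\frac{(u-1)_+}2\Bigr).
\]
The function $\psi_\ell(u)$ is nonincreasing in both $\ell$ and $u$, and
\[
\ell\int_0^\infty\psi_\ell(u)\,du\le5+2\ell e^{-\ell/5}\le5+10/e<8.7.
\]

Let $t<v$ and $u=\log(v/t)$. The covariance of the indicators at times $t$ and $v$ is
$c_{tv}=\langle f_t,P_uf_v\rangle$. Since $P_u$ is positive semidefinite and $\ell_v\ge\ell_t$,
the Cauchy--Schwarz inequality gives
\[
c_{tv}\le\sqrt{\delta_t\delta_v}\,\psi_{\ell_t}(u).
\]
The function $xe^{-x/2}$ increases up to $x=2$ and then decreases. Its maximum is less than $1.51$ times its
value at $\log2$. As $\ell_v\ge\ell_t\ge\log2$, it follows that
$\ell_v\sqrt{\delta_v}\le1.51\,\ell_t\sqrt{\delta_t}$. Using $\omega_v\le\ell_v/v$ and comparing a decreasing
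sum with an integral,
\[
\sum_{v>t}\omega_vc_{tv}
\le1.51\,\delta_t\ell_t\sum_{v>t}\frac{\psi_{\ell_t}(\log(v/t))}v
\le1.51\,\delta_t\ell_t\int_0^\infty\psi_{\ell_t}(u)\,du
\le13.2\,\delta_t.
\]
Hence $\Var V\le B+2(13.2)B\le28B$, and
$\Pp(V>0)\ge(\E V)^2/\E V^2\ge B/(B+28)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
The first claim is (F3) with $r=Q(\delta)$ and $x=z(\delta')-z(\delta)$. For $z\ge0$, put
$\ell=-\log\bar\Phi(z)$, so that $d\ell/dz=h(z)$. Since $h(z)\ge z$ and $h(z)^2\ge h(0)^2=2/\pi$,
\[
\ell\le\log2+zh(z)\le\Bigl(\frac\pi2\log2+1\Bigr)h(z)^2\le\frac94h(z)^2.
\]
Thus $dz/d\ell\le3/(2\sqrt\ell)$. Integrating from $\ell=\log(1/\delta)$ to $\ell'=\log(1/\delta')$ gives
\[
z(\delta')-z(\delta)\le3(\sqrt{\ell'}-\sqrt\ell)\le3(\ell'-\ell)/\sqrt{\ell'}.
\]
The other bound follows from
$\ell'-\ell=\int_{z(\delta)}^{z(\delta')}h\ge\frac12(z(\delta')-z(\delta))^2$.
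\end{proof}

\section{Proof of the Composition Law and Its Consequences}\label{app:main}
We first record some elementary bounds. Note that $L\ge1$, and that $\sum_{t\le T}1/t$ lies between
$\frac12\log(eT)$ and $\log(eT)$. Hence $\frac12\log(eT)\le N\le L\log(eT)$. Also $N\ge1$, so
$\ell_0=\log(N/\alpha)\ge\log2$. It follows that
\begin{equation}\label{eq:L}
L\le\ell_0+\log(2e)\le4\ell_0,\qquad\ell_0\le2L.
\end{equation}
Since $L/(L+t)\le\min\{1,L/t\}\le2L/(L+t)$, we also have
\begin{equation}\label{eq:N}
\tfrac12L\log(1+T/L)\le N\le2L\log(1+T/L).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:crossing}(i) with $t_0=1$, $t_1=T$, and $\eta=L^{-1/2}$ gives
\begin{equation}\label{eq:upper}
\Pp\Bigl(\max_{t\le T}\|Z_t\|>Q(\delta)+L^{-1/2}\Bigr)\le N\delta
\qquad(0<\delta<1).
\end{equation}
The choice $\delta=\alpha/N$ proves the last inequality of the theorem. The inequality $\rs\le\rc$ holds by
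definition. If a certifier has error at most $\alpha$ and normalized half-width at most $\rho$, then
Theorem~\ref{thm:reflection} with $\gamma=1$ gives $\Pp(\max_{t\le T}\|Z_t\|>\rho)\le2\alpha$. Thus
$\rc(2\alpha)\le\rs(\alpha)$.

We prove the first inequality in a slightly stronger form, for use in Theorem~\ref{thm:unknown}. Let $t_0$
satisfy
\begin{equation}\label{eq:window}
\sum_{t=t_0}^T\min\{1,L/t\}\ge N/4,
\end{equation}
as $t_0=1$ does. We claim that
\begin{equation}\label{eq:claim}
\Pp\Bigl(\max_{t_0\le t\le T}\|Z_t\|>\rho\Bigr)\le2\alpha
\quad\Longrightarrow\quad
\rho\ge Q(\alpha/N)-c_\alpha/\sqrt L.
\end{equation}
Put $y=1/(1-2\alpha)$, $\kappa=e^9y^2$, and $\delta=\kappa\alpha/N$. Note that
$\log(4e\kappa)\le12+2\log y\le12y$.

\emph{Case 1: $\delta\le1/2$.} Let $\ell=\log(1/\delta)\ge\log2$. By \eqref{eq:L},
$L\le\ell+\log(2e\kappa)$, and so
\[
\frac\ell L\ge\frac{\log2}{\log(4e\kappa)}\ge\frac{\log2}{12y}.
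\]
Apply Theorem~\ref{thm:crossing}(ii) on $[t_0,T]$ with $\delta_t=\delta$. By \eqref{eq:window},
\[
B\ge\delta\cdot\frac{\log2}{12y}\cdot\frac N4=\frac{e^9\log2}{48}\,\alpha y>56\alpha y.
\]
This is equivalent to $B/(B+28)>2\alpha$, so $\rho\ge Q(\delta)$. Lemma~\ref{lem:quantile} and \eqref{eq:L}
now give
\[
\rho\ge Q(\alpha/N)-\frac{3\log\kappa}{\sqrt{\ell_0}}\ge Q(\alpha/N)-\frac{6\log\kappa}{\sqrt L}.
\]

\emph{Case 2: $\delta>1/2$.} Here $N/(2\alpha)<\kappa$, so $L\le\log(4e\kappa)$ by \eqref{eq:L}. A single
inspection time shows that $\rho\ge Q(2\alpha)$. Lemma~\ref{lem:quantile} gives
$Q(\alpha/N)-Q(1/2)\le6\log\kappa/\sqrt L$. It also gives
\[
Q(1/2)-Q(2\alpha)\le\max\{0,\Phi^{-1}(2\alpha)\}\le\sqrt{2\log y}
\le\sqrt{\log(4e\kappa)}\le\frac{\log(4e\kappa)}{\sqrt L}.
\]

In both cases \eqref{eq:claim} follows from $6\log\kappa+\log(4e\kappa)\le66+14\log y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:independent}]
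Constants here depend only on $\alpha_0$. Let $\rc_1$ denote the centered radius for $M=1$. By independence,
$\rc(\beta)=\rc_1(1-(1-\beta)^{1/M})$, and
\begin{equation}\label{eq:sidak}
\frac\beta M\le1-(1-\beta)^{1/M}\le\min\Bigl\{\beta,\frac\beta{(1-\beta)M}\Bigr\}.
\end{equation}
Theorem~\ref{thm:main} therefore gives
\[
\rc_1(2\alpha_1)\le\rs(\alpha)\le\rc(\alpha)\le\rc_1(\alpha/M)
\]
for some $\alpha_1\le\alpha_0$ with $\alpha_1\asymp\alpha/M$.

Let $\beta$ be $\alpha_1$ or $\alpha/M$, and let $L_\beta,N_\beta$ be the values of $L,N$ at level $\beta$.
Then $L_\beta=\Lambda+O(1)$ and $L_\beta,\Lambda\ge1$. By \eqref{eq:L} and \eqref{eq:N},
\[
L_\beta\asymp\Lambda,\qquad
N_\beta\asymp\Lambda\log(1+T/\Lambda),\qquad
\log(N_\beta/\beta)\asymp\Lambda.
\]
The bounds on $h$ give
\begin{equation}\label{eq:mills}
q_\delta^2=2\log(1/\delta)-\log\log(1/\delta)+O(1)\qquad(0<\delta\le1/2).
\end{equation}
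Consequently
\[
q_{\beta/N_\beta}^2=2\log(M/\alpha)+2\log\Lambda+2\log\log(1+T/\Lambda)-\log\Lambda+O(1).
\]
By the scalar case of Theorem~\ref{thm:main}, each of $\rc_1(2\alpha_1)$ and $\rc_1(\alpha/M)$ is within
$O(\Lambda^{-1/2})$ of the corresponding $q_{\beta/N_\beta}$. Since $q_{\beta/N_\beta}=O(\sqrt\Lambda)$, the
squares differ by $O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Suppose the expression tends to zero along a subsequence, and take all limits along it. For fixed $k\ge0$,
let $M=\lceil e^{kL}\rceil$, so that $\Lambda\sim(1+k)L$. Corollary~\ref{cor:independent} gives
$\rs=O(\sqrt L)$, and hence $(\rs)^2-Q(\delta_T)^2\to0$. The case $k=0$ shows that
$\log(1/\delta_T)\sim L$. For each $k$, \eqref{eq:sidak} and \eqref{eq:mills} then give
\[
Q(\delta_T)^2=2\log(M/\delta_T)-\log\Lambda+O(1)+o(1),
\]
where the $O(1)$ term is bounded independently of $k$. Compare this with Corollary~\ref{cor:independent},
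using $\log(1+T/\Lambda)\sim\log T$. We obtain
\[
\limsup\Bigl|\log\frac\alpha{\delta_TL\log T}-\log(1+k)\Bigr|\le C
\]
with $C$ independent of $k$. This cannot hold both for $k=0$ and for a $k$ with $\log(1+k)>2C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Put $q=Q(\alpha/N)$. By Theorem~\ref{thm:main}, the two inequalities follow from
$\sqrt{m^2+s^2}-1\le q\le m+s$. The upper bound here is Lemma~\ref{lem:quantile}.

For the lower bound we recall the argument of \citet{ylvisaker1965}. List the coordinates of $Z$ and their
negatives as $Y_1,Y_2,\ldots$, omitting almost sure repetitions. Then $\|Z\|=\max_iY_i$, and ties have
probability zero. Write $Y_k=b_{ki}Y_i+R_{ki}$, where the residuals are independent of $Y_i$ and
$b_{ki}\le1$. The density of $\|Z\|$ is $\phi(x)\Gamma(x)$, where
\[
\Gamma(x)=\sum_i\Pp\bigl(R_{ki}\le(1-b_{ki})x\text{ for all }k\ne i\bigr)
\]
is nondecreasing. Hence $\Pp(\|Z\|>x)/\bar\Phi(x)$ is nondecreasing in $x$. Comparing $x=m$ with $x=q$ gives
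\[
\log N\le\log\frac{\bar\Phi(m)}{\bar\Phi(q)}=\int_m^qh(x)\,dx\le\frac{(q+1)^2-(m+1)^2}2.
\]
Thus $(q+1)^2\ge m^2+s^2$.

For the converse, choose $\theta\in[0,u]$ with $\sqrt{1+\theta^2}+u-\theta=v$, which is possible by
continuity. Given $T$, put $J=\lceil e^{\theta^2s^2/2}\rceil$ and $b=(u-\theta)s$. With independent standard
normal variables $\xi_j,\xi_{jk}$ and a large integer $K$, take as coordinates
\[
\sqrt{1-\epsilon^2}\,\xi_j+\epsilon\,\xi_{jk}\qquad(j\le J,\ k\le K),
\qquad\epsilon=b/\sqrt{2\log K}.
\]
As $K\to\infty$ with $T$ fixed, $\|Z\|$ converges in probability to $b+\max_{j\le J}|\xi_j|$, and its
quantiles converge too. Choose $K$ so that $Q(\alpha)$ and $Q(\alpha/N)$ are within $1$ of their limits. By
\eqref{eq:sidak} and \eqref{eq:mills}, the upper $\delta$-quantile of $\max_j|\xi_j|$ is
$\sqrt{2\log(J/\delta)}+O(1)$ for $\delta\le1/2$. Hence
\[
m=\theta s+b+O_\alpha(1)=us+O_\alpha(1),\qquad
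q=s\sqrt{1+\theta^2}+b+O_\alpha(1)=vs+O_\alpha(1).
\]
Since $s\to\infty$, Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
Put $\alpha'=\alpha/\gamma\le1/4$, with corresponding values $L',N'$. Theorems~\ref{thm:reflection} and
\ref{thm:main} give
\[
\rho\ge\rc(2\alpha')\ge Q(\alpha'/N')-76/\sqrt{L'}.
\]
As $L'\ge1$, we have $L'\le L=L'+\log(1/\gamma)\le L'/\gamma$. Hence $\gamma N\le N'\le N$, and
$\alpha/N\le\alpha'/N'\le\gamma^{-2}\alpha/N$. Lemma~\ref{lem:quantile} and \eqref{eq:L} give
$Q(\alpha/N)-Q(\alpha'/N')\le12\log(1/\gamma)/\sqrt L$, and the claim follows.
\end{proof}

\section{Proofs for Unknown Horizon and Unknown Covariance}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
The lower bound follows from Theorem~\ref{thm:reflection} and Theorem~\ref{thm:crossing}(ii), with $t_0=1$
and $t_1\to\infty$.

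For the upper bound, assume $B<\infty$. The sets $I_k=\{t:2^{-k-1}<\delta_t\le2^{-k}\}$, $k\ge1$, are then
finite intervals of integers, and they cover all times. Put $\lambda_k=(k+1)\log2$. For $t\in I_k$ we have
$\ell_t\le\lambda_k\le2\ell_t$, and so
\[
Q(\delta_t)+\ell_t^{-1/2}\ge Q(2^{-k})+\lambda_k^{-1/2}.
\]
By Theorem~\ref{thm:crossing}(i), the probability of an error during a nonempty $I_k$ is at most
\[
2^{-k}\Bigl(1+\sum_{t\in I_k}\min\{1,\lambda_k/t\}\Bigr)
\le2^{-k}+4\sum_{t\in I_k}\delta_t\min\{1,\ell_t/t\}.
\]
The sum of $2^{-k}$ over nonempty $I_k$ is at most $4\delta_1$, and $B\ge\delta_1\log2$. The total error is
therefore at most $(4/\log2+4)B\le10B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The vectors $D_i=(X_{2i}-X_{2i-1})/\sqrt2$, $i\le n$, are independent copies of $Z$. They are uncorrelated
with $(Z_t)_{t\ge2n}$, hence independent of that sequence. We can write $\max_i\|D_i\|=Q(\Delta)$, where
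$\Delta$ is the minimum of $n$ independent uniform variables on $(0,1)$. Conditionally on the $D_i$,
\eqref{eq:upper} bounds the error probability by $N\Delta$. So the error is at most
$N\,\E\Delta=N/(n+1)\le\alpha$.

Since $n\le2N/\alpha$, we have $\Delta\ge\varepsilon\alpha/(2N)$ with probability at least $1-\varepsilon$.
On this event, Lemma~\ref{lem:quantile} and \eqref{eq:L} give
\[
\widehat\rho\le Q(\alpha/N)+\frac{1+6\log(2/\varepsilon)}{\sqrt L}.
\]

It remains to bound the oracle radius from below. By \eqref{eq:L}, $2n\ge2e^{\ell_0}\ge e^{L-1}\ge L$. As
$T\ge4n^2$,
\[
\sum_{t=2n}^T\min\{1,L/t\}\ge L\log\frac T{2n}\ge\frac L2\log T\ge\frac L4\log(eT)\ge\frac N4.
\]
Thus \eqref{eq:window} holds with $t_0=2n$. Apply Theorem~\ref{thm:reflection} with $r_t=\infty$ outside
$[2n,T]$, and then \eqref{eq:claim}. This gives $\rs_{2n}(\alpha)\ge Q(\alpha/N)-c_\alpha/\sqrt L$, which
completes the proof.
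\end{proof}

\end{document}
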